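\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bU}{\bar U}
\newcommand{\bW}{\bar W}
\DeclareMathOperator{\aut}{aut}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\title{Learning Repeated Motifs Below the Detection Threshold\\ in Hierarchical Stochastic Blockmodels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
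Social and neural networks are thought to contain many copies of a few random graph models, or \emph{motifs}. When a motif is sparse and its blocks are weak, one copy cannot be reliably distinguished from an Erd\H{o}s--R\'enyi graph. We determine how many copies are needed in this regime. Consider two blockmodels or random dot product graphs on $m$ vertices, with positive kernels and the same constant expected degree at every vertex. Let $r$ be the least excess (edges minus vertices) of a connected graph whose densities in the two models differ. We prove that, up to the information-theoretic detection threshold, $R$ independent copies distinguish the models consistently if and only if $R/m^r\to\infty$. For $r\ge1$ we obtain the exact asymptotics of the Hellinger distance, and we show that the optimal error at $R\asymp m^r$ is that of a test between independent Poisson subgraph counts. This extends small subgraph conditioning, which is the case $r=0$, to every order in $1/m$. In a hierarchical blockmodel on $n$ vertices with hidden subgraphs of order $m$, almost every such $K$-block motif below the threshold can be estimated precisely when $m=o(\sqrt n)$. The optimal rate is $m/\sqrt n$, and it is attained without community detection. Finally, for every $r$ we exhibit two motifs above the threshold that one copy distinguishes, although low-degree polynomials need order $m^r$ copies.
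\end{abstract}

\section{Introduction}

Networks that are too large to understand as a whole are often described through their parts. In neuroscience, the cortical column conjecture holds that the cortex is assembled from many instances of a few circuits \cite{mountcastle}. A large social network likewise contains a great many local communities, and one expects many of them to be organized alike. Lyzinski, Tang, Athreya, Park and Priebe \cite{hsbm} formalized this picture as the \emph{hierarchical stochastic blockmodel} (HSBM). Its loosely connected subgraphs are themselves blockmodels, and subgraphs with the same latent distribution form a \emph{motif}. They recover the subgraphs by spectral clustering and compare them two at a time with the test of \cite{tang}. Their guarantees require a bounded number of subgraphs and average degree at least of order $\sqrt n\log^2n$. They leave open whether motifs can be studied in sparser graphs, and how to use all the subgraphs of a motif together.

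These two questions meet at bounded degree. There a blockmodel has a \emph{detection threshold} \cite{dkmz}, below which a single graph cannot be reliably distinguished from an Erd\H{o}s--R\'enyi graph. Two such motifs then cannot be told apart by comparing one subgraph with another, however large the subgraphs are. Consistent inference must come from repetition, and we ask how much repetition is needed.

For a single graph this regime is well understood. Contiguity to the Erd\H{o}s--R\'enyi graph was proved for two symmetric blocks in \cite{mns}, under a second moment condition in \cite{bmnn}, up to the threshold under a convexity condition in \cite{cejkk}, and throughout the regime where weak recovery is impossible in \cite{mss}. These works use \emph{small subgraph conditioning} \cite{rw,janson}, which shows that the likelihood ratio is a function of the short cycle counts up to an error $o(1)$. Cycles see only the spectrum of a motif. Everything else, including the block sizes of a two-block model, is hidden in the error term. Which parameters can be learned at bounded degree is a question raised in \cite[Section 7.2]{abbe}; see \cite{als} for results above the Kesten--Stigum threshold. For many unaligned graphs, Dan \cite{dan} recently found the sample complexity of testing a symmetric two-block model against an Erd\H{o}s--R\'enyi null, a problem in which cycles again suffice. Lower bounds against a nonconstant null are left open there. Table~\ref{tab} summarizes these results.

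\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
Regime & Graphs & Conclusion & References\\ \hline
Large degree & two & motifs can be compared consistently & \cite{hsbm,tang}\\ \hline
Below threshold & one & cycles give the likelihood up to $o(1)$ & \cite{mns,bmnn,cejkk,mss}\\ \hline
Two blocks vs.\ Erd\H{o}s--R\'enyi & many & triangle counts are rate-optimal & \cite{dan}\\ \hline
Any two motifs below threshold & many & order $m^r$ graphs; exact optimal error & this paper\\ \hline
\end{tabular}
\caption{Some results on comparing unaligned graphs with $m$ vertices. The exponent $r$ is that of Definition~\ref{def:r}. Comparison with an Erd\H{o}s--R\'enyi graph always has $r=0$.}
\label{tab}
\end{table}

Here we solve the problem for every pair of motifs below the threshold, under the standard assumptions of equal expected degrees and positive connection probabilities. The number of copies required is always an integer power $m^r$ of the order of a copy. The exponent is the least excess of a connected graph whose density separates the two motifs. That this many copies suffice follows from the method of moments \cite{bcl}. Our main contribution is the converse: no function of the data does asymptotically better than these counts, even in the constant. Excess thus plays the part that the degree of an invariant polynomial plays in multi-reference alignment \cite{bnr}. In that problem the expansion is in a vanishing signal-to-noise ratio. In ours the signal is fixed and may be arbitrarily close to a phase transition.

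There are two obstacles. Neither hypothesis has independent edges, and the error in the likelihood must be reduced from $o(1)$ to $o(m^{-r})$ even where the second moment is exponentially large. For the first, we reweight one model so that it has exactly the low-degree moments of the other. The reweighting is a dual certificate in the sense of Sohn and Wein \cite{sw}; for low-degree tests between planted models see also \cite{rswy,sgsw}. For the second, we prove that below the threshold this certificate reproduces the \emph{true} likelihood ratio, with an error smaller than every power of $m$.

Section~\ref{sec:back} contains the definitions. Section~\ref{sec:main} states the main result, Theorem~\ref{thm:main}, and derives it from our approximation of the likelihood ratio. Section~\ref{sec:hsbm} treats testing and estimation in an HSBM whose subgraphs are hidden. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:conc} lists what remains open. The longer proofs are in the appendix.

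\section{Background}\label{sec:back}

\textbf{Notation:} For a finite simple graph $F$, let $v(F)$, $e(F)$ and $\aut(F)$ be its numbers of vertices, edges and automorphisms. Its \emph{excess} is $e(F)-v(F)$. We write $N_F(G)$ for the number of subgraphs of $G$, not necessarily induced, that are isomorphic to $F$. A \emph{core} is a graph, possibly empty, with all degrees at least two. Let $\cF_j$ be the set of isomorphism types of nonempty connected cores of excess $j$, so that $\cF_0$ consists of the cycles. Extending a spanning tree shows that
\begin{equation}\label{eq:excess}
\parbox{0.85\textwidth}{a connected subgraph of a connected graph $F$ has excess at most that of $F$, and strictly less if it is a proper subgraph and $F$ is a core.}
\end{equation}
For a signed measure $\nu$ on a finite set, $\|\nu\|=\sum_G|\nu(G)|$. We put $\TV(P,Q)=\|P-Q\|/2$ and $H^2(P,Q)=\sum_G(\sqrt{P(G)}-\sqrt{Q(G)})^2$. Limits are taken as $m\to\infty$, and inequalities are asserted for large $m$. Constants $c,C>0$ may change from line to line and do not depend on $m$ or $R$.

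\begin{definition}[Motif]
A \emph{motif} consists of a compactly supported probability measure $\pi$ on a Euclidean space and a kernel $U(x,y)=x^\top Jy$ on its support, with $J$ symmetric. Fix $d>0$ and put $p=d/m$. Draw $X_1,\dots,X_m$ independently from $\pi$, and then join each pair $uv$ independently with probability $pU(X_u,X_v)$. We denote the resulting graph by $G$, its adjacency matrix by $A$, and its law by $P_U=P_{U,d}$. If $\pi$ has $K$ support points, the motif is a \emph{$K$-block motif}, or blockmodel.
\end{definition}

The case $J=I$ is the random dot product graph used in \cite{hsbm}. We write $P_0=P_{0,d}$ for the Erd\H{o}s--R\'enyi law with edge probability $p$. Expectations $\E_U$ are taken over both $X$ and $G$. All motifs in this paper satisfy two assumptions.

\smallskip\noindent\textbf{Assumption 1.} (Equal degrees) $\int U(x,y)\,\pi(dy)=1$ for all $x$.

\noindent\textbf{Assumption 2.} (Positivity) $1/b\le U\le b$ for some constant $b$.
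\smallskip

Without Assumption 1, the degrees already distinguish $G$ from an Erd\H{o}s--R\'enyi graph. With it, we have a finite expansion
\[
\bU(x,y):=U(x,y)-1=\sum_{i\ge1}\lambda_i\phi_i(x)\phi_i(y),
\]
where $0<|\lambda_i|<1$ and the $\phi_i$ are bounded, centered and orthonormal in $L^2(\pi)$. Put $\lambda(U)=\max_i|\lambda_i|$, or $0$ if $U\equiv1$. The \emph{density} of $F$ in $U$ is $t(F,U)=\E\prod_{uv\in F}U(X_u,X_v)$, and $t(F,\bU)$ is defined likewise. Two motifs are \emph{equivalent} if all their densities agree, that is, if they generate the same random graphs.

\begin{definition}[Order of separation]\label{def:r}
For inequivalent motifs $U$ and $W$, let $r(U,W)$ be the least excess of a connected graph $F$ with $t(F,U)\ne t(F,W)$.
\end{definition}

Deleting a leaf changes neither the density nor the excess. Hence $r(U,W)\ge0$, and the minimum is attained by a core. A cycle of length $\ell$ has density $1+\sum_i\lambda_i^\ell$, so $r(U,W)=0$ exactly when the spectra differ.

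\begin{definition}[Detection threshold]
$d_c(U)=\sup\{d:\KL(P_{U,d}\,\|\,P_{0,d})=o(m)\}$.
\end{definition}

\begin{remark}
For $d<d'$, keeping each edge independently with probability $d/d'$ turns $P_{U,d'}$ into $P_{U,d}$. We call this \emph{thinning}. It shows that the divergence increases with $d$, and so is $o(m)$ for all $d<d_c(U)$. We check in the appendix that $0<d_c(U)\le\lambda(U)^{-2}$, the upper bound being the Kesten--Stigum threshold. For symmetric blockmodels, $d_c$ is the information-theoretic threshold for weak recovery \cite[Theorem 1.1]{mss}. We need no formula for it.
\end{remark}

\begin{definition}[Sparse 2-level HSBM]\label{def:hsbm}
Partition $n=Rm$ vertices uniformly at random into $R$ sets of size $m$. Place an independent graph with law $P_{U,d}$ on each set. Join each pair in different sets independently with probability $d_0/n$, where $d_0\ge0$ is fixed. Only the resulting graph is observed.
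\end{definition}

\section{Distinguishing repeated motifs}\label{sec:main}

We begin with an example. Consider the two-block motifs
\[
U=\begin{bmatrix}3/2&1/2\\1/2&3/2\end{bmatrix},\quad \pi_U=(\tfrac12,\tfrac12);\qquad
W=\begin{bmatrix}3&1/2\\1/2&9/8\end{bmatrix},\quad \pi_W=(\tfrac15,\tfrac45).
\]
Both have $\lambda_1=1/2$, so all tree and cycle densities agree. The graph $K_{2,3}$ has excess one, and its densities are $19/16$ and $19/16+9/256$. Hence $r(U,W)=1$. A copy of $K_{2,3}$ appears in a proportion of order $1/m$ of the graphs. The next theorem shows that, below the threshold, nothing distinguishes these motifs until there are enough graphs for such subgraphs to appear.

For $F\in\cF_r$ put
\[
\mu_F(U)=\frac{d^{\,e(F)}\,t(F,U)}{\aut(F)},\qquad\text{so that}\qquad \E_UN_F=\bigl(\mu_F(U)+O(1/m)\bigr)m^{-r}.
\]

\begin{theorem}\label{thm:main}
Let $U$ and $W$ be inequivalent motifs, let $r=r(U,W)$, and let $0<d<\min\{d_c(U),d_c(W)\}$.
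\begin{itemize}
\item[i.] If $R=O(m^r)$, then $P_U^{\otimes R}$ and $P_W^{\otimes R}$ are mutually contiguous. If $R/m^r\to\infty$, their total variation distance tends to one.
\item[ii.] If $r\ge1$, then
\[
m^rH^2(P_U,P_W)\to\sum_{F\in\cF_r}\Bigl(\sqrt{\mu_F(U)}-\sqrt{\mu_F(W)}\Bigr)^2\in(0,\infty).
\]
\item[iii.] If $r\ge1$ and $R/m^r\to\tau\in[0,\infty)$, then
\[
\TV\bigl(P_U^{\otimes R},P_W^{\otimes R}\bigr)\to
\TV\Bigl(\bigotimes_{F\in\cF_r}\mathrm{Poisson}(\tau\mu_F(U)),\ \bigotimes_{F\in\cF_r}\mathrm{Poisson}(\tau\mu_F(W))\Bigr).
\]
Tests based on the total counts of finitely many $F\in\cF_r$ come arbitrarily close to the optimal error.
\end{itemize}
\end{theorem}

The proof rests on two results, both established in the appendix. From now on $\lambda=\max\{\lambda(U),\lambda(W)\}$. Put $\delta_F=t(F,W)/t(F,U)-1$, and let $\cF_{r,\ell}$ be the set of members of $\cF_r$ with at most $\ell$ edges. The first result provides the reweighting.

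\begin{lemma}\label{lem:xi}
Suppose $d\lambda^2<1$ and $D\le m^{1/13}$. There is a function $\xi_D=\xi_D(X,G)$ with the following properties.
\begin{itemize}
\item[a.] $\E_Wf=\E_U[(1+\xi_D)f]$ for every polynomial $f(A)$ of degree at most $D$. In particular $\E_U\xi_D=0$.
\item[b.] $\E_U\xi_D^2\le Cm^{-r}$.
\item[c.] Let $r\ge1$. Then $\sum_{F\in\cF_r}\mu_F(U)\delta_F^2<\infty$. Moreover, there is $\theta<1$ such that, if $D\to\infty$, then for each fixed $\ell$,
\[
\E_U\Bigl(\xi_D-\sum_{F\in\cF_{r,\ell}}\delta_FN_F\Bigr)^2\le\bigl(C\theta^\ell+o(1)\bigr)m^{-r},
\]
where $C$ does not depend on $\ell$.
\end{itemize}
\end{lemma}

The second says that below the detection threshold, this reweighting captures the whole distribution.

\begin{theorem}\label{thm:lr}
Let $d<\min\{d_c(U),d_c(W)\}$ and $D=\lceil\log^2m\rceil$. Then
\[
\frac{P_W(G)}{P_U(G)}=1+\E_U[\xi_D\mid G]+\rho(G),\qquad \E_U|\rho|\le e^{-c\log^2m}.
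\]
\end{theorem}

We also record a consequence of \eqref{eq:excess}. Let $r\ge1$, and take two distinct copies of members of $\cF_{r,\ell}$. If they meet, their union is a connected core of excess at least $r+1$. If they do not, it has excess $2r\ge r+1$. Therefore, under either motif,
\begin{equation}\label{eq:pairs}
\text{the expected number of such pairs in $G$ is }O(m^{-r-1}).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\xi=\xi_D$ with $D$ as in Theorem~\ref{thm:lr}, and let $\nu=(1+\E_U[\xi\mid G])P_U$. If $R\le m^{O(1)}$, then $\|\nu^{\otimes R}-P_W^{\otimes R}\|\le(1+\E_U|\rho|)^R-1=o(1)$. A product of $R$ independent copies of $1+\xi$ has mean one and variance $(1+\E_U\xi^2)^R-1$. By Cauchy--Schwarz, uniformly over events $\cE$,
\begin{equation}\label{eq:key}
\bigl|P_W^{\otimes R}(\cE)-P_U^{\otimes R}(\cE)\bigr|\le\bigl(e^{R\,\E_U\xi^2}-1\bigr)^{1/2}P_U^{\otimes R}(\cE)^{1/2}+o(1).
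\end{equation}
Lemma~\ref{lem:xi}(b) and the symmetry between $U$ and $W$ give the contiguity in (i). The other half of (i) follows from the counting test in Theorem~\ref{thm:test}, with $d_0=0$.

Now let $r\ge1$ and fix $\ell$. Say that $G$ has \emph{type} $F$ if it contains exactly one copy of a member of $\cF_{r,\ell}$, and that member is $F$. Call $G$ \emph{crowded} if it contains at least two such copies. By \eqref{eq:pairs}, under either motif, type $F$ has probability $(\mu_F+o(1))m^{-r}$, and $G$ is crowded with probability $O(m^{-r-1})$.

Let $g(G)=1+\delta_F$ if $G$ has type $F$, and let $g(G)=1$ otherwise. Lemma~\ref{lem:coef}(d) gives $g\ge b^{-6r}$. Put $\Lambda=P_W/P_U$ and $w=\E_U[\xi\mid G]-\sum_{F\in\cF_{r,\ell}}\delta_FN_F$. If $G$ is not crowded, then $\Lambda-g=w+\rho$, and so
\[
(\sqrt\Lambda-\sqrt g)^2\le\min\{|w+\rho|,\ (w+\rho)^2/g\}\le C(w^2+|\rho|).
\]
If $G$ is crowded, the left side is at most $\Lambda+1$. Lemma~\ref{lem:xi}(c) now yields
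\begin{equation}\label{eq:hell}
\E_U(\sqrt\Lambda-\sqrt g)^2\le\bigl(C\theta^\ell+o(1)\bigr)m^{-r}.
\end{equation}
Also, $m^r\E_U(\sqrt g-1)^2$ tends to the part of the series in (ii) indexed by $\cF_{r,\ell}$. The full series is positive by the definition of $r$, and it is at most $\sum_F\mu_F(U)\delta_F^2$. Applying the triangle inequality and letting $\ell\to\infty$ proves (ii).

For (iii), let $Q=gP_U/\E_Ug$. Since $\E_Ug=1+O(m^{-r})$, the bound \eqref{eq:hell} also holds for $H^2(Q,P_W)$. Hence
\[
\TV(Q^{\otimes R},P_W^{\otimes R})^2\le RH^2(Q,P_W)\le C\tau\theta^\ell+o(1).
\]
The numbers of graphs of each type are sufficient for the pair $(P_U^{\otimes R},Q^{\otimes R})$. They are multinomial counts, and they converge in total variation to independent Poisson variables with means $\tau\mu_F(U)$ and $\tau\mu_F(W)$ respectively. As $\ell\to\infty$, the distance between these finite products increases to the distance between the infinite ones. This proves the limit. The type counts have the second Poisson limit under $P_W^{\otimes R}$ as well. Under both motifs they equal the total subgraph counts with probability $1-o(1)$, which proves the last assertion.
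\end{proof}

Lemma~\ref{lem:xi} holds up to the Kesten--Stigum threshold, which can exceed $d_c$. It therefore gives a lower bound for polynomial tests in a larger range.

\begin{corollary}\label{cor:ld}
Suppose $d\lambda^2<1$. If $f$ is a polynomial of degree at most $m^{1/13}$ in each of $R$ independent adjacency matrices, then
\[
|\E_Wf-\E_Uf|\le\bigl(e^{CR/m^r}-1\bigr)^{1/2}(\Var_Uf)^{1/2}.
\]
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:xi}(a) in each graph. Then $\E_Wf-\E_Uf$ is the covariance under $U$ of $f$ with the product of the $R$ copies of $1+\xi_D$. Now use part (b).
\end{proof}

For unrestricted tests, the threshold in Theorem~\ref{thm:main} cannot in general be raised. Call a blockmodel $V$ a \emph{quotient} of a blockmodel $U$ if the blocks of $U$ can be merged into those of $V$, with their weights adding, so that $\E[U(x,X)\mid X\in\text{class }j]=V(i,j)$ for every $x$ in class $i$.

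\begin{proposition}\label{prop:above}
Let $U$ and $W$ be blockmodels with no common nonconstant quotient, and let $d_1<d$. Then $\TV(P_{U,d},P_{W,d})\to1$ along any sequence of $m$ on which $\KL(P_{U,d_1}\|P_{0,d_1})/m$ is bounded away from zero. In particular, $\limsup\TV(P_{U,d},P_{W,d})=1$ if $d>\min\{d_c(U),d_c(W)\}$.
\end{proposition}

\section{Motifs in the sparse HSBM}\label{sec:hsbm}

We now hide the copies inside a single graph, as in Definition~\ref{def:hsbm}. That graph is a randomized function of the $R$ copies, so all of our information-theoretic lower bounds apply to it. They can be matched in order by counting subgraphs of the whole network, without looking for the partition. Write $(m)_v=m(m-1)\cdots(m-v+1)$ and
\[
\hat t(F)=\frac{\aut(F)\,N_F}{R\,(m)_{v(F)}\,p^{e(F)}}.
\]

\begin{lemma}\label{lem:moments}
Let $F$ be a fixed connected graph of excess $j\ge0$. In the sparse HSBM, $\Var\hat t(F)=O(m^j/R)$. The bias $\E\hat t(F)-t(F,U)$ depends on $U$ only through the densities of proper connected subgraphs of $F$. It is $O(1/R)$ if $F$ has no bridge.
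\end{lemma}
\begin{proof}
The law of $N_F$ does not depend on the partition, so fix it. Copies of $F$ inside one part contribute exactly $t(F,U)$ to $\E\hat t(F)$. Consider copies with $x$ edges between parts, whose removal leaves $k$ components. There are $O(R^km^{v(F)})$ of them. Each is present with probability $(d_0/n)^xp^{e(F)-x}$ times the product of the densities of the components. They therefore contribute $O(R^{k-x}m^{-j})$ to $\E N_F$. If $F$ has no bridge and $x\ge1$, then $x\ge k$. This proves the statements about the bias.

In all cases $x\ge k-1$, so $\E N_F=O(Rm^{-j})$. Vertex-disjoint copies of $F$ are independent, and two intersecting copies form a connected graph of excess at least $j$. Applying the last bound to these finitely many unions gives $\Var N_F=O(Rm^{-j})$.
\end{proof}

\begin{theorem}\label{thm:test}
Let $r=r(U,W)$. If $m=o(n^{1/(r+1)})$, then for every $d>0$ a single subgraph count gives a consistent test of whether the sparse HSBM has motif $U$ or $W$. If $d<\min\{d_c(U),d_c(W)\}$, this condition on $m$ is necessary for any consistent test, even one that is given the partition.
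\end{theorem}
\begin{proof}
The condition is equivalent to $R/m^r\to\infty$. Among connected graphs of excess $r$ whose densities differ, let $F$ have the fewest edges. By \eqref{eq:excess}, each proper connected subgraph of $F$ has the same density in $U$ and $W$. So $\hat t(F)$ has the same bias under both motifs, and its variance tends to zero. Chebyshev's inequality gives the test. Necessity is the contiguity statement of Theorem~\ref{thm:main}.
\end{proof}

We turn to estimation, with $m$, $d$ and $K\ge2$ known. Describe a $K$-block motif by its eigenvalues $\lambda_0=1,\lambda_1,\dots,\lambda_{K-1}$, now including any zeros, and an orthonormal eigenbasis $\phi_0=1,\phi_1,\dots,\phi_{K-1}$. The matrix $O_{xi}=\sqrt{\pi(x)}\,\phi_i(x)$ is orthogonal, with a positive zeroth column. \emph{Almost every} refers to Lebesgue measure on the eigenvalues and Haar measure on $O$, restricted to the open set where $U>0$. Let $\dist(U,W)$ be the largest difference between corresponding block weights or kernel entries, minimized over relabelings of the blocks.

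The \emph{theta graph} $\Theta(\ell_1,\ell_2,\ell_3)$ consists of two vertices joined by three internally disjoint paths of the given lengths. It has excess one. Let $\mathcal T_K$ consist of the cycles of lengths $3,\dots,2K+2$ and the theta graphs with $2\le\ell_i\le K+1$.

\begin{algorithm}[t]
\caption{Estimating a repeated motif}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input}: A graph on $n=Rm$ vertices, and $m$, $d$, $K$.
\STATE \textbf{Output}: A $K$-block motif $\widehat U$.
\STATE \emph{Step 1}: Compute $\hat t(F)$ for each $F\in\mathcal T_K$.
\STATE \emph{Step 2}: Choose $\widehat U$ to minimize $\max_{F\in\mathcal T_K}|t(F,\widehat U)-\hat t(F)|$, to within $\sqrt{m/R}$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:ident}
For almost every $K$-block motif $U$ there are $\eta_0,C>0$ with the following property. If $W$ is a $K$-block motif and $\eta=\max_{F\in\mathcal T_K}|t(F,W)-t(F,U)|\le\eta_0$, then $\dist(U,W)\le C\eta$.
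\end{lemma}

\begin{theorem}\label{thm:est}
Put $h_m=\min\{1,m/\sqrt n\}$. For almost every $K$-block motif $U$, the following hold in the sparse HSBM.
\begin{itemize}
\item[i.] If $m=o(\sqrt n)$, then Algorithm~\ref{alg} satisfies $\dist(\widehat U,U)=O_P(h_m)$.
\item[ii.] Suppose $d<d_c(U)$ and $n\le m^{O(1)}$. There are $K$-block motifs $W_m$ with $\dist(U,W_m)=O(h_m)$ such that every estimator has error at least $ch_m$, with probability at least $1/4$, under $U$ or under $W_m$. This holds even if the partition is given.
\end{itemize}
\end{theorem}

Since $m/\sqrt n=\sqrt{m/R}$ and the graphs in $\mathcal T_K$ have no bridges, part (i) follows from Lemmas~\ref{lem:moments} and~\ref{lem:ident}. Part (ii) is proved in the appendix.

\section{Examples}\label{sec:ex}

\subsection{Every exponent occurs}
Let $X\in[-1/2,1/2]$ be centered and let $U(x,y)=1+xy$. This is the random dot product graph with latent position $(1,X)$. We have $t(F,U)=\sum_St(S,\bU)$, summed over edge sets $S$ of $F$, and $t(S,\bU)=\prod_v\E X^{\deg_S(v)}$.

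Fix $r\ge1$, let $Y\sim\mathrm{Binomial}(2r+2,1/2)$, and put $X=(Y-r-1)/(2r+2)$. Define $U$ by conditioning $Y$ to be even, and $W$ by conditioning it to be odd. The two laws of $X$ have the same moments up to order $2r+1$ and different moments of order $2r+2$. A connected core of excess less than $r$ has degrees at most $2r$, so its densities agree. The graph formed by $r+1$ triangles sharing one vertex has excess $r$, and its densities differ. Hence $r(U,W)=r$.

\subsection{Low-degree gaps of every polynomial order}
In both motifs of the last example, keep $X$ with probability $\eta$ and replace it by zero otherwise. We still have $r(U,W)=r$, and $\lambda^{-2}\asymp\eta^{-2}$. Bounding $P_U(G)$ below by the joint probability of $G$ and its true latent positions gives
\[
\KL(P_U\|P_0)\ge m\Bigl(\frac d2\,\E[U\log U]-\mathrm{Ent}(\pi)\Bigr)-O(1).
\]
Here $\E[U\log U]\asymp\eta^2$, and the entropy $\mathrm{Ent}(\pi)$ is $O(\eta\log(1/\eta))$. In a quotient of $1+xy$, the quantity $x\,\E[X\mid X\in\text{class }j]$ depends only on the class of $x$. So a nonconstant quotient merges no distinct values, and Proposition~\ref{prop:above} applies. Take $\eta$ small and
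\[
C\eta^{-1}\log(1/\eta)<d<\lambda^{-2}.
\]
Then one graph distinguishes $U$ from $W$ consistently. Yet by Corollary~\ref{cor:ld}, with $o(m^r)$ graphs the two means of any polynomial of degree at most $m^{1/13}$ differ by $o(1)$ standard deviations. This is a statement about polynomials; we do not prove hardness for all efficient algorithms.

\section{Conclusion}\label{sec:conc}

Below the detection threshold, a repeated motif becomes visible in stages. Any growing number of copies reveals its spectrum, and the densities of graphs of excess $r$ are revealed once the number of copies exceeds $m^r$ in order. No method distinguishes two motifs sooner. A typical blockmodel is determined at the stage $r=1$, so it can be learned when the network has many more subgraphs than each subgraph has vertices.

Several cases remain open. We have not treated the critical degree itself, kernels with zeros, or unequal expected degrees. Nor do we determine the sample complexity for two motifs above the threshold that share a nonconstant quotient. That case arises in a deeper hierarchy whose upper levels are partly recoverable and whose lower levels are not. It would require an analogue of Theorem~\ref{thm:lr} with a blockmodel in place of the Erd\H{o}s--R\'enyi reference measure used in the proof.

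\appendix
\section*{Appendix}

We identify a set $T$ of edges of the complete graph $K_m$ with the graph it spans, and write $|T|$ for its number of edges. For $e=uv$, put $U_e=U(X_u,X_v)$. For a signed measure $\nu$ on graphs, define
\[
\chi_T=\prod_{e\in T}(A_e/p-1),\qquad\hat\nu(T)=\int\chi_T\,d\nu,\qquad s=\frac p{1-p}.
\]
Then $\widehat P_W(T)=t(T,\bW)$. The $\chi_T$ form an orthogonal basis of $L^2(P_0)$ with $\E_0\chi_T^2=s^{-|T|}$, so
\begin{equation}\label{eq:parseval}
\|\nu\|^2\le\E_0(d\nu/dP_0)^2=\sum_T\hat\nu(T)^2s^{|T|}.
\end{equation}
Thinning from degree $d'$ to degree $d$ leaves every coefficient $\hat\nu(T)$ unchanged, provided each is computed with the corresponding value of $p$.

\subsection*{Proof of Lemma~\ref{lem:xi}}

For $S\subseteq T$ put
\[
\kappa(S,T)=\frac1{t(S,U)}\,\E\Bigl[\prod_{e\in S}U_e\prod_{e\in T\setminus S}\bU_e\Bigr].
\]
Since $\kappa(T,T)=1$, there are unique numbers $a_T$ with
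\begin{equation}\label{eq:rec}
\sum_{S\subseteq T}a_S\,\kappa(S,T)=t(T,\bW)\qquad\text{for all }T.
\end{equation}
We have $a_\emptyset=1$. The number $a_T$ depends only on the isomorphism type of $T$, and not on $m$ or $d$.

Cutting a connected core at its vertices of degree at least three divides it into \emph{branches}, which are paths whose two ends may coincide. A cycle counts as one branch, with an arbitrary endpoint. A connected core of excess $j\ge1$ has at most $2j$ vertices of degree at least three and at most $3j$ branches.

\begin{lemma}\label{lem:coef}
The coefficients have the following properties.
\begin{itemize}
\item[a.] If $T$ is not a core, then $a_S\kappa(S,T)=0$ for all $S\subseteq T$. In particular $a_T=0$.
\item[b.] $a_T$ is the product of the coefficients of the components of $T$.
\item[c.] If $T$ is a nonempty connected core of excess at most $r$, then $a_T=t(T,W)-t(T,U)$. In particular $a_T=0$ if the excess is less than $r$.
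\item[d.] There is a constant $C_1$ such that, if $T$ is a connected core with $k$ branches and $B(T)=(C_1k)^k\lambda^{|T|}$, then $t(T,U)$ and $t(T,W)$ lie in $[b^{-k},b^k]$, and
\[
\sum_{S\subseteq T}|a_S\kappa(S,T)|\le B(T),\qquad\frac{a_T^2}{t(T,U)}\le B(T)^2.
\]
The two displayed bounds hold for all cores if $B$ is extended multiplicatively over components.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $e$ be the edge at a leaf of $T$. Integrating over the position of the leaf shows that $t(T,\bW)=0$, and that $\kappa(S,T)=0$ if $e\notin S$. If $e\in S\ne T$, then $S$ has a leaf, and $a_S=0$ by induction. Now \eqref{eq:rec} gives $a_T=0$.

(b) Both $\kappa$ and $t$ are multiplicative over vertex-disjoint unions, and the solution of \eqref{eq:rec} is unique.

(c) By \eqref{eq:excess}, the components of a nonempty core $S\subsetneq T$ have excess less than $r$. So $a_S=0$ by induction, and $a_T=t(T,\bW)-t(T,\bU)$. Expand $t(T,\bW)=\sum_{S\subseteq T}(-1)^{|T\setminus S|}t(S,W)$, and likewise for $U$. By \eqref{eq:excess} again, the terms with $S\ne T$ cancel.

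(d) Integrating the factors $U_e$ over the interior vertices of a branch gives an average of values of $U$, by Assumption 1. This proves the bounds on $t(T,U)$, and the same argument applies to $W$. Integrating the factors $\bU_e$ along a branch of length $\ell$ gives $\sum_i\lambda_i^\ell\phi_i(x)\phi_i(y)$. This is at most $C_0\lambda^\ell$ in absolute value, for a constant $C_0\ge1$ that we choose to work for $W$ too. So if $S\subseteq S'\subseteq T$ are unions of $i$ and $j$ branches, then
\[
|\kappa(S,S')|\le C_0^{j-i}\lambda^{|S'\setminus S|},\qquad|t(S',\bW)|\le C_0^j\lambda^{|S'|}.
\]
Every core contained in $T$ is a union of branches. Hence \eqref{eq:rec} gives $|a_{S'}|\le\alpha_jC_0^j\lambda^{|S'|}$, where $\alpha_0=1$ and $\alpha_j=1+\sum_{i<j}\binom ji\alpha_i$. By induction, $\alpha_j\le1+(2j-1)^j\le(2j)^j$. The sum in (d) is therefore at most $(2k+1)^kC_0^k\lambda^{|T|}$, and we may take $C_1=3C_0\sqrt b$.
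\end{proof}

\begin{lemma}\label{lem:count}
Let $d'\lambda^2<1$ and $D\le m^{1/13}$. Then $\sum_{F\in\cF_j}B(F)^2(d')^{e(F)}<\infty$ for each $j$. For fixed $j_0\ge0$, the sum of $B(T)^2(d'/m)^{|T|}$ over nonempty connected cores $T\subseteq K_m$ with $|T|\le D$ and excess at least $j_0$ is $O(m^{-j_0})$. The sum over all cores with $|T|\le D$ is $O(1)$.
\end{lemma}
\begin{proof}
For $j=0$ the first sum is geometric. For $j\ge1$, a member of $\cF_j$ is specified by a multigraph with at most $2j$ vertices and $3j$ edges, together with the branch lengths. There are at most $(2j)^{6j+1}$ relevant multigraphs. Also $B(F)^2\le(3C_1j)^{6j}\lambda^{2e(F)}$, and summing over each length costs a constant factor. So the first sum is at most $(Cj^{12})^j$.

Each $F\in\cF_j$ has at most $m^{e(F)-j}$ copies in $K_m$. Excess $j\ge1$ therefore contributes at most $(Cj^{12}/m)^j$ to the second sum. Only $j\le D$ can occur, and then $Cj^{12}/m\le1/2$. The contribution is thus at most $(Cj^{12}/m)^{j_0}2^{j_0-j}$, which sums to $O(m^{-j_0})$. Finally, the sum over all cores is at most the exponential of the sum over nonempty connected ones.
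\end{proof}

We now define
\[
\xi_D=\sum_{1\le|S|\le D}\frac{a_S}{t(S,U)}\,\psi_S,\qquad\psi_S=\prod_{e\in S}\frac{A_e-pU_e}{1-pU_e}.
\]
Given $X$, the factors of $\psi_S$ are independent and centered. Hence the $\psi_S$ are orthogonal, and $\E_U[\psi_S\chi_T]=0$ unless $S\subseteq T$. If $S\subseteq T$, then in the conditional expectation each edge of $S$ contributes $U_e$, and each edge of $T\setminus S$ contributes $\bU_e$. Therefore
\begin{equation}\label{eq:coef}
\E_U[(1+\xi_D)\chi_T]=\sum_{S\subseteq T,\ |S|\le D}a_S\kappa(S,T).
\end{equation}
For $|T|\le D$ this equals $t(T,\bW)=\E_W\chi_T$, which proves (a).

Choose $d'>d$ with $d'\lambda^2<1$, and choose $\theta\in(d/d',1)$. For large $m$ we have $\E_U\psi_S^2\le t(S,U)(\theta d'/m)^{|S|}$. So the term of $\xi_D$ indexed by $S$ has second moment at most $\theta^{|S|}B(S)^2(d'/m)^{|S|}$. It vanishes unless $S$ is a core all of whose components have excess at least $r$. By Lemma~\ref{lem:count}, $\E_U\xi_D^2\le\exp(Cm^{-r})-1$, which proves (b).

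Now let $r\ge1$. For $F\in\cF_r$ we have $a_F/t(F,U)=\delta_F$ and $\mu_F(U)\delta_F^2\le B(F)^2d^{e(F)}$, which is summable. In $\E_U\xi_D^2$, disconnected $S$ contribute $O(m^{-2r})$, and connected $S$ of excess more than $r$ contribute $O(m^{-r-1})$. Connected $S$ of excess $r$ with more than $\ell$ edges contribute at most $C\theta^\ell m^{-r}$.

It remains to compare $\Psi_F=\sum_{S\cong F}\psi_S$ with $N_F$ for fixed $F\in\cF_r$. By orthogonality, $\E_U\Psi_F^2=(1+O(1/m))\E_UN_F$. By \eqref{eq:pairs}, $\E_UN_F^2=\E_UN_F+O(m^{-r-1})$. For copies $S\ne S'$ of $F$ we have $\E_U[\psi_S\mathbf 1\{S'\subseteq G\}]=0$, while $\psi_S=1$ when $S\subseteq G$. Thus $\E_U[\Psi_FN_F]=\E_UN_F$. Together these give $\E_U(\Psi_F-N_F)^2=O(m^{-r-1})$, and (c) follows. \qed

\subsection*{Proof of Theorem~\ref{thm:lr}}

We first show that below $d_c$ the likelihood ratio against $P_0$ is bounded in $L^2$, apart from an exponentially small part. Truncating by posterior overlaps is an idea from \cite{cejkk,mss}. To make the error exponentially small, we check an estimator against held-out data; a similar check on held-out edges appears in \cite{dhss}.

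Let $L(G\mid X)=P_U(G\mid X)/P_0(G)$ and $L=P_U/P_0$. For two configurations $X$ and $X'$ define the overlap matrix $Z$ by $Z_{ij}=m^{-1}\sum_u\phi_i(X_u)\phi_j(X'_u)$, and let $|Z|$ be its Frobenius norm. Put
\[
q=m^{-2}\sum_{u,v}\bU(X_u,X_v)\bU(X'_u,X'_v)=\sum_{i,j}\lambda_i\lambda_jZ_{ij}^2.
\]
Then
\begin{equation}\label{eq:two}
\E_0[L(G\mid X)L(G\mid X')]=\prod_{u<v}\bigl(1+s\,\bU(X_u,X_v)\bU(X'_u,X'_v)\bigr)\le Ce^{dmq/2}\le Ce^{d\lambda(U)^2m|Z|^2/2}.
\end{equation}
For independent $X$ and $X'$, Hoeffding's inequality shows that the right side has bounded mean when $d$ is small. Then $\E_0L^2=O(1)$, so $d_c(U)>0$.

\begin{lemma}\label{lem:conc}
For every $d$ and $\eta>0$, $\ P_U(|\log L-\E_U\log L|>\eta m)\le e^{-cm}$.
\end{lemma}
\begin{proof}
Adding an edge multiplies each $L(G\mid X)$, and hence $L$, by a factor in $[1/(2b),2b]$. Given $X$, the edge-exposure martingale of $\log L$ thus has bounded increments and total conditional variance $O(m)$. Freedman's inequality gives exponential concentration about $\E_U[\log L\mid X]$. If one $X_u$ is changed, the graphs can be coupled to differ in at most $bd$ edges in expectation. So $\E_U[\log L\mid X]$ has bounded differences, and McDiarmid's inequality applies.
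\end{proof}

\begin{lemma}\label{lem:guess}
Let $d<d_c(U)$ and $\varepsilon>0$. Let $y\in[-1,1]^m$ be computed from $G$ and independent randomness, and put $z_i=m^{-1}\sum_uy_u\phi_i(X_u)$. Then $P_U(\max_i|z_i|>\varepsilon)\le e^{-cm}$, uniformly over all such rules $y$.
\end{lemma}
\begin{proof}
Choose $\beta>0$ with $(1+\beta)d<d_c(U)$. In both the motif and the Erd\H{o}s--R\'enyi model, add $\lfloor\beta m\rfloor$ new vertices, keeping the same $p$. The enlarged graph has degree parameter at most $(1+\beta)d$, so its likelihood ratio $L^+$ satisfies $\E_U\log L^+=o(m)$.

For a new vertex $v$, put $\sigma_v=\sum_{u\le m}A_{uv}y_u$. Condition on $G$, on $y$, and in the motif model on $X_1,\dots,X_m$. In either model the $\sigma_v$ are then independent and identically distributed, with bounded fourth moments. Since $\int U(x,w)U(x',w)\pi(dw)=1+\sum_i\lambda_i^2\phi_i(x)\phi_i(x')$, their second moment under the motif exceeds that under the null by
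\[
p^2\sum_{u\ne u'}y_uy_{u'}\sum_i\lambda_i^2\phi_i(X_u)\phi_i(X_{u'})=d^2\sum_i\lambda_i^2z_i^2+O(1/m).
\]
Let $c_0=d^2\varepsilon^2\min_i\lambda_i^2/4$, and let $e_0(y)$ be the null mean of $\min\{\sigma_v^2,M\}$. For a large constant $M$, the mean of this variable under the motif is at least $e_0(y)+2c_0$ whenever $\max_i|z_i|>\varepsilon$.

Let $\cE$ be the event that its average over the new vertices is at least $e_0(y)+c_0$. This event depends only on the enlarged graph and the auxiliary randomness. Hoeffding's inequality gives $P_0(\cE)\le e^{-2c_1m}$ for some $c_1>0$, and also $P_U(\cE)\ge\frac12P_U(\max_i|z_i|>\varepsilon)$. Finally,
\[
P_U(\cE)\le e^{c_1m}P_0(\cE)+P_U(L^+>e^{c_1m}),
\]
and the last term is exponentially small by Lemma~\ref{lem:conc}.
\end{proof}

The next bound is known for blockmodels. We prove it in our setting using the robustness of the linear estimator on trees; compare \cite{jm}.

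\begin{lemma}\label{lem:ks}
$d_c(U)\le\lambda(U)^{-2}$.
\end{lemma}
\begin{proof}
Suppose $|\lambda_1|=\lambda(U)$ and $\lambda_1^{-2}<d<d_c(U)$. Let $g=\sgn\phi_1-\E\sgn\phi_1$, with $\sgn0=1$. It takes two values, $\E g^2\le1$, and $\E[g\phi_1]=\E|\phi_1|>0$. Fix $\beta\in(0,1)$ and guess $g(X_u)$ for each $u\le\beta m$ with a fair coin. All guesses are right with probability at least $2^{-\beta m}$, independently of $(X,G)$. In that case we can compute
\[
Y_v=\beta^{-1}(d\lambda_1)^{-\ell}\sum_ug(X_u),
\]
where the sum is over $u\le\beta m$ at distance $\ell$ from $v$.

For fixed $\ell$, the depth-$\ell$ neighborhood of a uniform vertex converges in total variation to that of a Poisson$(d)$ Galton--Watson tree. On this tree the positions evolve by the Markov kernel $U$, and each vertex is among those guessed with probability $\beta$. There $\E[Y_v\phi_1(X_v)]=\E|\phi_1|$. Grouping pairs of vertices by the depth $j$ of their last common ancestor gives
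\[
\E Y_v^2\le\beta^{-1}(d\lambda_1^2)^{-\ell}+\sum_{0\le j<\ell}(d\lambda_1^2)^{-j}.
\]
For large $\ell$ this is bounded independently of $\beta$. Truncating $Y_v$ at a large constant and rescaling gives $y\in[-1,1]^m$ with $\E z_1\ge2\varepsilon$ when the guesses are right, where $\varepsilon>0$ does not depend on $\beta$. Since $z_1$ is bounded, $P_U(z_1>\varepsilon)\ge c\,2^{-\beta m}$. For small $\beta$ this contradicts Lemma~\ref{lem:guess}.
\end{proof}

\begin{proposition}\label{prop:trunc}
If $d<d_c(U)$, then $L=L_1+L_2$ with $L_1,L_2\ge0$, $\ \E_0L_1^2\le C$ and $\E_0L_2\le e^{-cm}$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:ks} we may choose $\alpha\in(d\lambda(U)^2,1)$. For independent $X,X'\sim\pi^{\otimes m}$, the matrix $Z$ is an average of $m$ independent, bounded, centered vectors with identity covariance. In any unit direction, the log moment generating function of one such vector at $x$ is $x^2/2+O(|x|^3)$. Chernoff's bound and a finite net of the sphere give $\varepsilon>0$ such that $\Pr(|Z|\ge z)\le Ce^{-\alpha mz^2/2}$ for $0\le z\le\varepsilon$. Integrating this tail in \eqref{eq:two} yields
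\begin{equation}\label{eq:near}
\E_{X,X'}\E_0\bigl[L(G\mid X)L(G\mid X')\mathbf 1\{|Z|\le\varepsilon\}\bigr]\le C.
\end{equation}
Define
\[
\Delta(X,G)=\E_{X'}\bigl[L(G\mid X')\mathbf 1\{|Z|>\varepsilon\}\bigr],\qquad L_1(G)=\E_X\bigl[L(G\mid X)\mathbf 1\{\Delta(X,G)\le1\}\bigr].
\]
Then $\E_0L_1^2\le\E_0[L_1L]\le C+1$ by \eqref{eq:near}, and $\E_0[L-L_1]=P_U(\Delta>1)$.

The ratio $\Delta/L$ is the conditional probability of $|Z|>\varepsilon$ when $X'$ is drawn from the posterior given $G$. Apply Lemma~\ref{lem:guess} to $y_u=\phi_j(X'_u)/\|\phi_j\|_\infty$ for each $j$. This gives $\E_U[\Delta/L]\le e^{-2c_2m}$ for some $c_2>0$. Hence
\[
P_U(\Delta>1)\le P_U(\Delta/L>e^{-c_2m})+P_U(L>e^{c_2m}).
\]
Both terms are exponentially small, by Markov's inequality and Lemma~\ref{lem:conc}.
\end{proof}

\begin{remark}\label{rem:unif}
The proofs of Lemma~\ref{lem:guess} and Proposition~\ref{prop:trunc} use $d<d_c(U)$ in only two ways. They need $d\lambda(U)^2<1$, and they need the divergence at degree $(1+\beta)d$ to be at most $\eta m$ for large $m$, for one sufficiently small $\eta>0$. This $\eta$ and all the constants depend only on $d$, $\beta$, $b$, the eigenvalues, and a bound on the eigenfunctions.
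\end{remark}

We can now prove Theorem~\ref{thm:lr}. Choose $d'$ with $d<d'<\min\{d_c(U),d_c(W)\}$, so that $d'\lambda^2<1$. Let
\[
\nu=(1+\E_U[\xi_D\mid G])P_U-P_W
\]
at degree $d$, and let $\nu'$ be the same measure at degree $d'$. We must bound $\|\nu\|=\E_U|\rho|$. By \eqref{eq:rec} and \eqref{eq:coef},
\[
\hat\nu(T)=-\sum_{S\subseteq T,\ |S|>D}a_S\kappa(S,T).
\]
This does not depend on the degree, so $\nu$ is exactly the thinning of $\nu'$. By Lemma~\ref{lem:coef}, $\hat\nu(T)$ vanishes unless $T$ is a core with $|T|>D$, and then $|\hat\nu(T)|\le B(T)$. Put $D'=\lceil\log^4m\rceil$ and fix $\theta\in(d/d',1)$. Lemma~\ref{lem:count} gives
\begin{equation}\label{eq:mid}
\sum_{|T|\le D'}\hat\nu(T)^2s^{|T|}\le C\theta^D.
\end{equation}

To control the remaining coefficients we work at degree $d'$. The sum defining $\xi_D$ has at most $m^{2D}$ terms. In each of them $|\psi_S|\le1$ and $|a_S|/t(S,U)\le(CD)^D$. Thus $|\nu'|\le M(P_{U,d'}+P_{W,d'})$ with $M=m^{4D}$. Apply Proposition~\ref{prop:trunc} to both motifs, and split $\nu'$ in proportion to the two parts of $P_{U,d'}+P_{W,d'}$. This gives $\nu'=\nu_1'+\nu_2'$, where the density of $\nu_1'$ has norm at most $CM$ in $L^2(P_{0,d'})$, and $\|\nu_2'\|\le2Me^{-cm}$.

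Let $\nu_1$ and $\nu_2$ be their thinnings. The value of $s$ at degree $d$ is at most $d/d'$ times its value at degree $d'$. So \eqref{eq:parseval} gives
\[
\sum_{|T|>D'}\hat\nu_1(T)^2s^{|T|}\le CM^2(d/d')^{D'}.
\]
Also $\|\nu_2\|\le\|\nu'_2\|$ and $|\hat\nu_2(T)|\le p^{-|T|}\|\nu_2\|$, so
\[
\sum_{|T|\le D'}\hat\nu_2(T)^2s^{|T|}\le m^{4D'}\|\nu_2'\|^2.
\]
Use $\hat\nu_1=\hat\nu-\hat\nu_2$ and \eqref{eq:mid} for $|T|\le D'$, and apply \eqref{eq:parseval} to $\nu_1$. We obtain
\[
\|\nu\|\le\|\nu_1\|+\|\nu_2\|\le C\theta^{D/2}+Cm^{4D}\bigl((d/d')^{D'/2}+m^{2D'}e^{-cm}\bigr)\le e^{-c\log^2m}.\qquad\qed
\]

\subsection*{Proof of Proposition~\ref{prop:above}}

Work along a sequence on which $\KL(P_{U,d_1}\|P_{0,d_1})\ge2c_1m$. Thin the observed graph to a graph $G_1$ of degree $d_1$, and let $G_2$ consist of the removed edges. Draw \emph{marks} $X'$ from the posterior given $G_1$, computed as if the motif were $U$.

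Suppose the motif is $U$, and put $\varepsilon=c_1/d_1$. The conditional probability of $q\le\varepsilon$ given $(X,G_1)$ is $\E_{X'}[L(G_1\mid X')\mathbf 1\{q\le\varepsilon\}]/L(G_1)$, where the expectation is over the prior. By \eqref{eq:two} the numerator has mean at most $Ce^{c_1m/2}$. By Lemma~\ref{lem:conc} the denominator exceeds $e^{c_1m}$ with probability $1-o(1)$. So $q>\varepsilon$ with probability $1-o(1)$.

Let $\Gamma_W$ be the compact set of joint laws of a block of $W$ and a mark whose first marginal is $\pi_W$. Define $\Gamma_U$ in the same way, with the further condition $q\ge\varepsilon$; note that $q$ is a continuous function of the empirical law $\hat\gamma$ of the pairs $(X_u,X'_u)$. Under motif $V\in\{U,W\}$, the law $\hat\gamma$ is within $o_P(1)$ of $\Gamma_V$.

For a tree $F$ with marks $y_v$, put
\[
t_F(V,\gamma)=\sum_{(x_v)}\ \prod_v\gamma(x_v,y_v)\prod_{uv\in F}V(x_u,x_v).
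\]
Count the mark-preserving embeddings of $F$ in $G_2$, and divide by $m(d-d_1)^{e(F)}$. Given $(X,G_1,X')$, the pairs outside $G_1$ belong to $G_2$ independently, with probabilities $(1+O(1/m))(d-d_1)V_e/m$. As $G_1$ has $O_P(m)$ edges, the normalized count has conditional mean $t_F(V,\hat\gamma)+o_P(1)$ and conditional variance $O(1/m)$. It suffices to show that every pair $(\gamma,\gamma')\in\Gamma_U\times\Gamma_W$ is separated by some $t_F$. By compactness, finitely many trees then separate the two sets by a positive margin, which gives a consistent test.

Suppose that $t_F(U,\gamma)=t_F(W,\gamma')$ for all marked trees. We argue as for fractional isomorphism \cite{gr}. On the disjoint union of the two sets of blocks, let $\mathsf T$ act as the integral operator of $U$ on the first set and of $W$ on the second. Let $f_y$ be the conditional probability of mark $y$ given the block, under $\gamma$ or $\gamma'$. Let $\mathcal A$ be the smallest algebra of functions that contains $1$ and is closed under the maps $g\mapsto\mathsf T(f_yg)$. It is spanned by the densities of rooted trees that are marked away from the root. So each of its members has the same integral under $\pi_U$ and $\pi_W$. Since $\sum_yf_y=1$, we have $\mathsf T\mathcal A\subseteq\mathcal A$. The atoms of $\mathcal A$ therefore define a common quotient of $U$ and $W$.

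Finally, $q=\sum_{y,y'}\bU(y,y')\langle f_y,\bU f_{y'}\rangle>0$, with $\bU$ acting as an operator. So $\bU f_y\ne0$ for some $y$, and hence $\bU^2f_y\ne0$. Then $g=\mathsf Tf_y$ lies in $\mathcal A$ and $\mathsf Tg$ is nonconstant. The quotient is thus nonconstant, a contradiction. \qed

\subsection*{Proof of Lemma~\ref{lem:ident}}

Put $\Phi_{ijk}=\E[\phi_i\phi_j\phi_k]=\sum_xO_{xi}O_{xj}O_{xk}/O_{x0}$. Expanding $\E[\phi_i^2\phi_j\phi_k]$ in two ways gives
\begin{equation}\label{eq:assoc}
\sum_l\Phi_{iil}\Phi_{jkl}=\sum_l\Phi_{ijl}\Phi_{ikl}\qquad\text{for all }i,j,k.
\end{equation}
A \emph{sign array} is a symmetric array $\epsilon_{ijk}\in\{\pm1\}$ with $\epsilon_{iii}=\epsilon_{0jk}=1$. We claim that almost every motif satisfies the following.
\begin{itemize}
\item[(1)] The eigenvalues are distinct and nonzero, and $\phi_1$ takes $K$ distinct values.
\item[(2)] $\Phi_{ijk}\ne0$ for all $i,j,k\ge1$.
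\item[(3)] For every sign array $\epsilon\not\equiv1$, the entrywise product $\epsilon\Phi$ violates \eqref{eq:assoc}.
\end{itemize}
Condition (1) is clear. For (2) and (3), note that $\Phi$ is analytic in $O$. The admissible matrices $O$ form two connected components, which are exchanged by relabeling two blocks. It is therefore enough to give one witness for each entry and each sign array. A witness with fewer blocks extends to $K$ blocks by splitting a block and completing the basis. Products of the original functions stay in their span, so the added indices contribute nothing to \eqref{eq:assoc}. The nonzero indices may also be permuted freely.

Two unequal blocks give $\Phi_{111}\ne0$. For three equal blocks, take $\phi_1=\sqrt2\cos\omega$ and $\phi_2=\sqrt2\sin\omega$ with $\omega\in\{15^\circ,135^\circ,255^\circ\}$. Then $\Phi_{111}=\Phi_{112}=1/2$ and $\Phi_{122}=\Phi_{222}=-1/2$. For $\epsilon\Phi$, equation \eqref{eq:assoc} with $(i,j,k)=(1,2,2)$ reads $1-(\epsilon_{122}+\epsilon_{112})/4=1/2$. This handles every array with some $\epsilon_{ijj}=-1$.

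For four equal blocks, use the three nontrivial characters of $\mathbb Z_2^2$ as coordinates, and take
\[
\phi_1=\tfrac13(1,2,2),\qquad\phi_2=\tfrac13(2,1,-2),\qquad\phi_3=\tfrac13(2,-2,1).
\]
Then $\Phi_{123}=-1/9$, $\Phi_{111}=8/9$ and $\Phi_{122}=\Phi_{133}=-4/9$. Take $(i,j,k)=(1,2,3)$ in \eqref{eq:assoc}. Changing only the sign of $\Phi_{123}$ changes the difference of the two sides by $-2\Phi_{123}(\Phi_{111}-\Phi_{122}-\Phi_{133})\ne0$. This handles the remaining arrays and proves the claim.

Now let $U$ satisfy (1)--(3). The cycle densities are the power sums $\sum_{i\ge0}\lambda_i^\ell$ for $3\le\ell\le2K+2$. By Vandermonde's determinant, they determine the nonzero eigenvalues with their multiplicities. The first $K$ of them have a nonsingular Jacobian at the spectrum of $U$. By compactness of $[-1,1]^K$, for small $\eta$ the eigenvalues of $W$, suitably ordered, are within $O(\eta)$ of those of $U$. Next,
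\[
t(\Theta(\ell_1,\ell_2,\ell_3),U)=\sum_{i,j,k\ge0}\lambda_i^{\ell_1}\lambda_j^{\ell_2}\lambda_k^{\ell_3}\,\Phi_{ijk}^2.
\]
The matrix $(\lambda_i^\ell)$ with $2\le\ell\le K+1$ is invertible, so $\Phi_{ijk}(W)^2=\Phi_{ijk}(U)^2+O(\eta)$. Both motifs have $\Phi_{0jk}=\mathbf 1\{j=k\}$. Using (2), and choosing the signs of the eigenfunctions of $W$, we get $\Phi(W)=\epsilon\Phi(U)+O(\eta)$ for some sign array $\epsilon$. Since $\Phi(W)$ satisfies \eqref{eq:assoc}, condition (3) forces $\epsilon\equiv1$ when $\eta$ is small.

Finally, $(\Phi_{1jk})_{j,k}=O^\top\mathrm{diag}(\phi_1)\,O$ has simple eigenvalues. Its unit eigenvectors with positive zeroth coordinate are the rows of $O$. Hence $O(W)$ is within a constant multiple of $\eta$ of $O(U)$, up to the order of the rows. This gives $\dist(U,W)\le C\eta$. \qed

\subsection*{Proof of Theorem~\ref{thm:est}(ii)}

For small $h>0$, let $W$ have the same eigenvalues as $U$, with the first two rows of $O$ rotated through the angle $h$. The weights and eigenfunctions change by $O(h)$, and two of the weights change by at least $ch$. So $\dist(U,W)\asymp h$.

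We first check that Theorem~\ref{thm:lr} holds uniformly for small $h$. At any fixed degree, the joint probabilities of $(X,G)$ under the two motifs differ by a factor $\exp(O(h(m+e(G))))$. The same is then true of their likelihood ratios against $P_0$. The two graphs can also be coupled to differ in $O(hm)$ edges in expectation, and each edge changes $\log L$ by $O(1)$. So the two divergences from $P_0$ differ by $O(hm)$. Fix $d'\in(d,d_c(U))$. By Remark~\ref{rem:unif}, Proposition~\ref{prop:trunc} holds for $W$ at degree $d'$, uniformly for small $h$. Hence so do Theorem~\ref{thm:lr} and \eqref{eq:key}.

Next, let $S'$ be a union of $j\ge1$ branches of a connected core. Expanding along each branch writes $t(S',\bU)$ as a sum of at most $K^j$ terms. Each term is a product of $|S'|$ eigenvalues and of joint moments that together contain $2j$ eigenfunction factors. Only the moments change when $U$ is replaced by $W$. After enlarging $C_0$, we therefore have
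\[
|t(S',\bW)-t(S',\bU)|\le hC_0^j\lambda^{|S'|}.
\]
Write \eqref{eq:rec} as
\[
a_{S'}=t(S',\bW)-t(S',\bU)-\sum_{\emptyset\ne S\subsetneq S'}a_S\kappa(S,S').
\]
The induction in Lemma~\ref{lem:coef}(d) now gives $a_T^2/t(T,U)\le h^2B(T)^2$ for nonempty connected cores $T$. Since the spectra agree, $a_T=0$ for cycles. As in the proof of Lemma~\ref{lem:xi}(b), it follows that $\E_U\xi_D^2\le Ch^2/m$.

Take $h=c_0h_m$ with $c_0$ small, and call the resulting motif $W_m$. Then $R\,\E_U\xi_D^2\le Cc_0^2$, and \eqref{eq:key} gives $\TV(P_U^{\otimes R},P_{W_m}^{\otimes R})\le1/2$. The events that an estimator lies within $\dist(U,W_m)/3$ of $U$, and within the same distance of $W_m$, are disjoint. Under the corresponding motif, one of them therefore fails with probability at least $1/4$. \qed

\end{document}
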